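\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\newcommand{\M}{{\cal M}}
\begin{document}

\begin{center}
{\bf SHARP EXPONENTIAL BOUNDS IN THE LAW OF THE ITERATED LOGARITHM FOR MARTINGALES WITH $B(\phi)$ MARGINALS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.} We consider martingales known only to satisfy
$\E\exp(\lambda S_n/\sigma_n)\le\exp\phi(\lambda)$, and boundaries $\sigma_ng_n$ with $\sigma_n$ and $g_n$ nondecreasing. We find the largest possible crossing probability exactly, by a recursion, and bound it by three times an explicit series. Under a regularity and a nondegeneracy condition on $\phi$, the series is asymptotically exact for high boundaries, provided its sum is at most $1/2$. Under the same conditions, for $g_n\to\infty$, it converges if and only if every such martingale eventually stays below the boundary. These two statements remain true if $\sigma_n^2$ is required to be the variance. For $\phi(\lambda)=\lambda^2/2$ and variance $n$, the critical boundary is $\sqrt{n(2\log\log n+4\log\log\log n)}$, whereas the Gaussian random walk has $3$ in place of $4$.

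\begin{center}
{\bf 1. Introduction. Notation. Statement of the problem.}
\end{center}

Let $(S_n,{\cal F}_n)$, $n\ge1$, be a centered martingale. Let $\sigma_n$ and $g_n$ be deterministic, positive, nondecreasing sequences, and put $b_n=\sigma_ng_n$. We study
$$
W=\Prob(\exists n:\ S_n\ge b_n),\qquad W_+=\Prob(\exists n:\ |S_n|\ge b_n).
$$
For $g_n=u\,v(n)$, the number $W$ bounds the tail of $\sup_nS_n/(\sigma_nv(n))$ at $u$.

Fix a function $\phi$ from the class $\Phi$ of convex functions recalled in Section 2. Denote by $\M$ the class of all centered martingales, on all probability spaces, such that
\begin{equation}\label{mgf}
\E\exp(\lambda S_n/\sigma_n)\le e^{\phi(\lambda)},\qquad |\lambda|<\lambda_0,\quad n\ge1.
\end{equation}
Denote by $\M_0$ the subclass in which also ${\bf Var}\,S_n=\sigma_n^2$ for all $n$.

{\bf The problem is to find the best bounds for $W$ and $W_+$ that follow from (\ref{mgf}).}

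Ostrovsky and Sirota [1] assume that the $B(\phi)$ norms of the standardized variables $S_n/\sigma_n$ are bounded by some $\kappa$. After $\phi(\lambda)$ is replaced by $\phi(\kappa\lambda)$, this is the class $\M_0$. Their theorem bounds the tail above by
\begin{equation}\label{OS}
\inf\ \sum_k\exp\bigl(-\phi^*(C\,b_{A_k}/\sigma_{B_k})\bigr).
\end{equation}
Here $\phi^*$ is the Young--Fenchel transform, the infimum runs over partitions of the time axis into blocks $[A_k,B_k]$, and the constant $C=C(\phi)$ is not specified. See also [2].

Doob's inequality for $e^{\lambda S_n}$ gives (\ref{OS}) with $C=1$. Arguments of this kind were used for submartingales by Cs\'aki [3], and are now called peeling or stitching; see [4] and the account in [5, Section 2.5]. We know of no better published estimate under (\ref{mgf}) alone. The finer time-uniform bounds of [6]--[9] rest on exponential supermartingales, which (\ref{mgf}) does not provide. Exact extremal results are known for other constraints: one moment at each time [10], completely prescribed marginals [11], [12], and a deterministic lower barrier [13].

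Theorem 1 below gives the exact maximum of $W$ over $\M$. Theorem 2 replaces (\ref{OS}) by an explicit series, with no partition and no unknown constant. Theorem 3 and its corollaries show, under two conditions on $\phi$, that this series is asymptotically exact already in $\M_0$ and that it gives a necessary and sufficient upper class test. In Example C every partition, even with $C=1$, asymptotically overestimates the worst case by a factor of at least $e$.

\vspace{3mm}
{\bf 2. Results.}

As in [1], $\Phi$ consists of the even, strictly convex, twice continuously differentiable functions on $(-\lambda_0,\lambda_0)$, $0<\lambda_0\le\infty$, with $\phi(0)=0$ and $\phi(\lambda)/\lambda\to\infty$ as $\lambda\uparrow\lambda_0$. For $x\ge0$ put
$$
h(x)=\phi^*(x)=\sup_\lambda(\lambda x-\phi(\lambda)),\qquad p(x)=xh'(x).
$$
The function $h$ is convex, $h(0)=0$, and $h'$ is the inverse of $\phi'$. Thus $p$ is continuous and increasing, and $p\ge h$. Young's inequality $\lambda x\le\phi(\lambda)+h(x)$ is an equality at $\lambda=h'(x)$.

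Put $\sigma_0=0$, $s_n=\sigma_{n-1}/\sigma_n$, and define
\begin{equation}\label{series}
w_n=e^{-h(g_n)}\bigl(1-s_n^{\,p(g_n)}\bigr),\qquad I_m=\sum_{n\ge m}w_n,\qquad I=I_1.
\end{equation}
In particular $w_1=e^{-h(g_1)}$. We measure the regularity of $\phi$ by the nonincreasing function
$$
\varepsilon(x)=\sup\Bigl\{\log\frac{p(z)}{p(y)}:\ x\le y\le z,\ h(z)\le h(y)+1\Bigr\}\in(0,\infty].
$$
Cutting $[y,z]$ into pieces on which $h$ grows by at most $1$ gives
\begin{equation}\label{mod}
\log\frac{p(z)}{p(y)}\le\varepsilon(x)\bigl(1+h(z)-h(y)\bigr),\qquad 0<x\le y\le z.
\end{equation}

Theorems 1 and 2 hold for every $\phi\in\Phi$. To prove that the series is exact we use two conditions.

\vspace{2mm}
{\bf (R)} \ $\varepsilon(x)\to0$ as $x\to\infty$.

{\bf (N)} \ For some $\alpha>0$, \ $e^{\phi(\lambda)}\ge\cosh\lambda+\alpha\lambda^4$ for all $|\lambda|<\lambda_0$.
\vspace{2mm}

In the definition of $\varepsilon$ we have $z/y\le h(z)/h(y)\le1+1/h(y)$, so (R) concerns only the ratio $h'(z)/h'(y)$. It holds in each of the following cases:
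\begin{itemize}
\item $\lambda_0<\infty$, because $h'(x)\to\lambda_0$;
\item $\lambda_0=\infty$ and $\lambda^2\phi''(\lambda)\to\infty$, because $h(z)-h(y)=\int_{h'(y)}^{h'(z)}\lambda\phi''(\lambda)\,d\lambda$;
\item $h$ is regularly varying of index $r\ge1$, as in [1, (9)], because then $p\sim rh$ by the monotone density theorem.
\end{itemize}

Condition (N) excludes only a trivial case. Suppose that a martingale in $\M_0$ has $\Prob(|S_n|\ne\sigma_n)>0$ for some $n$, and put $X=S_n/\sigma_n$. Then $\E X^4>1$ and $\E X^{2k}\ge1$ for all $k$. Hence
$e^{\phi(\lambda)}\ge\E\cosh\lambda X\ge\cosh\lambda+(\E X^4-1)\lambda^4/24$, which is (N).

We start with the exact bound. For $0=t_0\le t_1\le\dots\le t_n<1$, let $\mu[t_1,\dots,t_n]$ be the centered law that puts mass $t_k-t_{k-1}$ at $b_k$, $k\le n$, and mass $1-t_n$ at the point
$$
-a=-\frac1{1-t_n}\sum_{k\le n}(t_k-t_{k-1})b_k .
$$
Put $F_0=0$. Given $F_1,\dots,F_{n-1}$, let $F_n$ be the largest $t\in[F_{n-1},1)$ such that
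\begin{equation}\label{rec}
\int e^{\lambda x/\sigma_n}\,\mu[F_1,\dots,F_{n-1},t](dx)\le e^{\phi(\lambda)}\quad\mbox{for all }|\lambda|<\lambda_0 .
\end{equation}
The value $t=F_{n-1}$ satisfies (\ref{rec}), since $\phi(\lambda s_n)\le\phi(\lambda)$. The integral is continuous in $t$, and for $\lambda<0$ it tends to infinity as $t\to1$. So $F_n$ is well defined.

\vspace{2mm}
{\bf Theorem 1.} {\it Let $\phi\in\Phi$. Every martingale in $\M$ satisfies
$$
\Prob(\exists k\le n:\ S_k\ge b_k)\le F_n,\qquad n\ge1,
$$
and one martingale in $\M$ gives equality for all $n$. In particular,
$\max_{\M}W=\lim_nF_n$.}

\vspace{2mm}
{\bf Proof.} Let $\tau$ be the first $k$ with $S_k\ge b_k$, and put $P_k=\Prob(\tau\le k)$. Since $\E S_{\min(\tau,k)}=0$, we have $P_k<1$. Assume that $P_k\le F_k$ for $k<n$. We show that $P_n\le F_n$, and we may suppose $P_n>F_{n-1}$.

Let $\mu=\mu[F_1,\dots,F_{n-1},P_n]$, with negative atom $-a$. Fix $\lambda$, and let $f$ be the function $e^{\lambda x/\sigma_n}$ minus its tangent at $-a$. Then $f$ is convex and nonnegative, $f(-a)=0$, and $f(b_1)\le\dots\le f(b_n)$. Since $f(S_k)$, $k\le n$, is a submartingale,
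\begin{align*}
\E f(S_n)&\ge\sum_{k\le n}\E[f(S_k);\tau=k]\ \ge\ \sum_{k\le n}(P_k-P_{k-1})f(b_k)\\
&=P_nf(b_n)-\sum_{k<n}P_k\bigl(f(b_{k+1})-f(b_k)\bigr)\\
&\ge P_nf(b_n)-\sum_{k<n}F_k\bigl(f(b_{k+1})-f(b_k)\bigr)=\int f\,d\mu .
\end{align*}
Both $S_n$ and $\mu$ are centered, so the tangent cancels. By (\ref{mgf}), the value $t=P_n$ satisfies (\ref{rec}). Hence $P_n\le F_n$.

For equality we use a martingale with a single upward jump, a form familiar from [11] and [13]. Let $T\in\{1,2,\dots,\infty\}$ have $\Prob(T\le n)=F_n$, and let ${\cal F}_n$ be generated by the events $\{T=k\}$, $k\le n$. Put $S_n=b_T$ on $\{T\le n\}$. On $\{T>n\}$ let $S_n$ be the constant that makes $\E S_n=0$.

The increment $S_{n+1}-S_n$ has mean zero and vanishes outside the atom $\{T>n\}$ of ${\cal F}_n$. So $S$ is a martingale. The law of $S_n$ is $\mu[F_1,\dots,F_n]$, so (\ref{mgf}) holds. Finally, $\tau=T$. $\Box$

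\vspace{2mm}
The next bound is in closed form. For $0<\varepsilon\le\infty$ define
$$
K(\varepsilon)=\inf_{L>0}\Bigl\{\exp\bigl(\min\{L,\ \varepsilon(L+L^2/2)\}\bigr)+\frac1{e^L-1}\Bigr\}.
$$
The choice $L=\log2$ gives $K\le3$. The choice $L=\log(1+1/\varepsilon)$ gives $K(\varepsilon)=1+O(\varepsilon\log^2\varepsilon)$ as $\varepsilon\to0$.

\vspace{2mm}
{\bf Theorem 2.} {\it Let $\phi\in\Phi$. Every martingale in $\M$ satisfies $W\le3I$. If $p(g_1)\ge1$, then
\begin{equation}\label{upper}
W\le K(\varepsilon(g_1))\,I .
\end{equation}
Twice these bounds hold for $W_+$.}

\vspace{2mm}
{\bf Proof.} If $p(g_1)<1$, then $h(g_1)<1$ and $3I>3/e>1$. Also $-S\in\M$. So it suffices to prove (\ref{upper}).

Let $x\ge g_1$ and $q=p(x)\ge1$. From $y_+^q\le e^{q(y-1)}$ and (\ref{mgf}) with $\lambda=h'(x)$ we get
\begin{equation}\label{mom}
\E\,(S_n)_+^{\,q}\le(x\sigma_n)^qe^{-h(x)} .
\end{equation}

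We use the inequality of Chow [14] and Birnbaum and Marshall [10]. If $Z_n$ is a nonnegative submartingale and $0<c_A\le\dots\le c_B$, then
$$
\Prob(\exists n\in[A,B]:\ Z_n\ge c_n)\le\frac{\E Z_A}{c_A}+\sum_{A<n\le B}\frac{\E Z_n-\E Z_{n-1}}{c_n}.
$$
Each $\E Z_n$ has a nonnegative total coefficient on the right, so it may be replaced by an upper bound. Taking $Z_n=(S_n)_+^q$ and $c_n=b_n^q$, we obtain
\begin{equation}\label{chow}
\Prob(\exists n\in[A,B]:S_n\ge b_n)\le e^{-h(x)}\Bigl[\Bigl(\frac x{g_A}\Bigr)^q+\sum_{A<n\le B}\Bigl(\frac x{g_n}\Bigr)^q(1-s_n^q)\Bigr].
\end{equation}
By monotone convergence, $B=\infty$ is allowed.

We group the indices by the height of the boundary. Fix $L>0$ and define $x_j$ by $h(x_j)=h(g_1)+jL$, $j\ge0$. Each set $E_j=\{n:x_j\le g_n<x_{j+1}\}$ is an interval of integers. For $n\in E_j$ and $q=p(x_j)$,
\begin{equation}\label{ident}
e^{-h(x_j)}\Bigl(\frac{x_j}{g_n}\Bigr)^q=e^{-h(g_n)}\exp\int_{x_j}^{g_n}\Bigl(1-\frac q{p(y)}\Bigr)h'(y)\,dy .
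\end{equation}
Here $1-q/p(y)\le\min\{1,\log(p(y)/q)\}$. By (\ref{mod}), the integral is at most
$\beta=\min\{L,\ \varepsilon(g_1)(L+L^2/2)\}$. Moreover $1-s_n^q\le1-s_n^{p(g_n)}$.

Apply (\ref{chow}) with $x=x_j$ to each nonempty $E_j$ and add the results:
$$
W\le\sum_{j\ge0}e^{-h(x_j)}+e^\beta I_2=w_1+\frac{w_1}{e^L-1}+e^\beta I_2\le\Bigl(e^\beta+\frac1{e^L-1}\Bigr)I .
$$
The infimum over $L$ gives (\ref{upper}). $\Box$

\vspace{2mm}
The extremal martingale of Theorem 1 need not have variance $\sigma_n^2$. The lower bound in $\M_0$ therefore needs a different construction.

\vspace{2mm}
{\bf Theorem 3.} {\it Let $\phi\in\Phi$ satisfy {\rm(R)} and {\rm(N)}, and let $0<\delta<1$. There is $x^*=x^*(\phi,\delta)$ with the following property. For all positive nondecreasing $(\sigma_n)$ and $(g_n)$ with $g_1\ge x^*$, there is a martingale $S\in\M_0$, equal in law to $-S$, such that
\begin{equation}\label{lower}
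\Prob(\exists n\ge m:\ |S_n|\ge b_n)\ge\min\bigl\{1,\ 2e^{-6\delta}(I_m-\delta w_1)\bigr\},\qquad m\ge1.
\end{equation}
If $I=\infty$, then almost surely $S_n\ge b_n$ for infinitely many $n$.}

\vspace{2mm}
{\bf Proof.} By (R) and (\ref{mod}), $\log p(x)=o(h(x))$. By convexity, $x=O(h(x))$. Hence, as $x\to\infty$,
\begin{equation}\label{small}
x^2p(x)e^{-ch(x)}\to0\quad(c>0),\qquad p(x)e^{\lambda x-h(x)}\to0\quad(0<\lambda<\lambda_0).
\end{equation}
The second limit follows from the first, because $\lambda x\le(\lambda/\lambda')(\phi(\lambda')+h(x))$ for $\lambda<\lambda'<\lambda_0$. Below we enlarge $x^*$ finitely many times, always depending only on $\phi$ and $\delta$. We start by requiring $p(x^*)\ge1$.

\vspace{2mm}
{\it Step 1. A strengthening of Young's inequality.} Choose $\lambda_1\in(0,\lambda_0)$ such that $\varepsilon(\phi'(\lambda_1))\le1-e^{-\delta}$ and
\begin{equation}\label{cosh}
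\cosh\lambda\le(1-e^{-\delta})e^{\phi(\lambda)},\qquad\lambda_1\le\lambda<\lambda_0 .
\end{equation}
We claim that
\begin{equation}\label{young}
e^{\lambda x-h(x)}\max\{1,h'(x)/\lambda\}\le e^{2\delta}e^{\phi(\lambda)},\qquad\lambda_1\le\lambda<\lambda_0,\quad x>0.
\end{equation}
If $h'(x)\le e^\delta\lambda$, this follows from Young's inequality. Otherwise take $y<z<x$ with $h'(y)=\lambda$ and $h'(z)=e^\delta\lambda$, and put $D=(1-e^{-\delta})(h(x)-h(z))$. Then
$$
\phi(\lambda)-\lambda x+h(x)=\int_y^x(h'(t)-\lambda)\,dt\ge D .
$$
On the other hand, (\ref{mod}) gives $h'(x)/\lambda\le e^\delta p(x)/p(z)\le e^{2\delta+D}$. This proves (\ref{young}).

\vspace{2mm}
{\it Step 2. Removing the times just after a fast rise of $g$.} Let $G$ be the set of those $n$ for which
$$
g_k\ge e^{-\delta}g_n\quad\mbox{whenever }k\le n\mbox{ and }\sigma_k>e^{-\delta}\sigma_n .
$$
Clearly $1\in G$. We claim that
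\begin{equation}\label{bad}
\sum_{n\notin G}w_n\le\delta w_1 .
\end{equation}

Put $y_j=e^{j\delta}g_1$, and let $n\notin G$ satisfy $y_j\le g_n<y_{j+1}$. There is $k<n$ with $g_k<y_j$ and $\sigma_n<e^\delta\sigma_k$. So $j\ge1$, and the last index $l$ with $g_l<y_j$ satisfies $l<n$ and $\sigma_n<e^\delta\sigma_l$. For fixed $j$, the numbers $\log(1/s_n)$ over all such $n$ therefore add up to at most $\delta$.

We also have
\begin{equation}\label{wlog}
w_n\le p(g_n)e^{-h(g_n)}\log(1/s_n),\qquad n\ge2.
\end{equation}
By (\ref{small}), we may assume $p(x)e^{-h(x)}\le\exp(-e^{-\delta/2}h(x))$ for $x\ge x^*$. By convexity, $h(y_j)\ge e^{j\delta}h(g_1)$. Since $e^{(j-1/2)\delta}\ge1+j\delta/2$ for $j\ge1$,
$$
\sum_{n\notin G}w_n\le\delta\sum_{j\ge1}e^{-(1+j\delta/2)h(g_1)}=\frac{\delta w_1}{e^{\delta h(g_1)/2}-1}.
$$
This gives (\ref{bad}) for large $x^*$.

\vspace{2mm}
{\it Step 3. The main estimate.} Put $\chi(t)=2\cosh t-2-t^2$. On $[0,\infty)$ this function is nonnegative and increasing, $\chi(t)\le e^t$, and $\chi(st)\le s^4\chi(t)$ for $0\le s\le1$. Let
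$$
U_n(\lambda)=\sum_{k\le n,\ k\in G}w_k\,\chi(\lambda b_k/\sigma_n).
$$
We prove that, for large $x^*$,
\begin{equation}\label{main}
\cosh\lambda+e^{-6\delta}U_n(\lambda)\le e^{\phi(\lambda)},\qquad0\le\lambda<\lambda_0,\quad n\ge1.
\end{equation}
Replacing $n$ by the last element of $G$ not exceeding $n$ does not decrease $U_n$. So we assume $n\in G$. Put $\rho_k=\sigma_k/\sigma_n$, so that $b_k/\sigma_n=\rho_kg_k$. Bernoulli's inequality gives, for every $q>0$,
\begin{equation}\label{tel}
w_k\rho_k^q\le e^{-h(g_k)}\max\{1,p(g_k)/q\}\,(\rho_k^q-\rho_{k-1}^q).
\end{equation}
The differences $\rho_k^q-\rho_{k-1}^q$, $k\le n$, are nonnegative and add up to $1$.

First let $\lambda\le\lambda_1$. Then $\chi(\lambda\rho_kg_k)\le(\lambda/\lambda_1)^4\rho_ke^{\lambda_1g_k}$. By (\ref{tel}) with $q=1$ and by (\ref{small}),
$$
U_n(\lambda)\le(\lambda/\lambda_1)^4\sup_{x\ge x^*}p(x)e^{\lambda_1x-h(x)}\le\alpha\lambda^4
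$$
for large $x^*$. So (\ref{main}) follows from (N).

Now let $\lambda>\lambda_1$. If $\rho_k\le e^{-\delta}$, then Young's inequality gives
$$
\chi(\lambda\rho_kg_k)\le e^\delta\rho_k\exp(e^{-\delta}\lambda g_k)\le e^\delta\rho_k\exp\bigl(\phi(\lambda)+e^{-\delta}h(g_k)\bigr).
$$
By (\ref{tel}) with $q=1$, these $k$ contribute to $U_n(\lambda)$ at most
$$
e^{\delta+\phi(\lambda)}\sup_{x\ge x^*}p(x)\exp\bigl(-(1-e^{-\delta})h(x)\bigr)\le\delta e^{\phi(\lambda)}
$$
for large $x^*$.

If $\rho_k>e^{-\delta}$, then $e^{-\delta}g_n\le g_k\le g_n$, because $n\in G$. Take $q=e^{-2\delta}\lambda g_n$. From $1-\rho\ge\rho\log(1/\rho)$ we get $\lambda g_k(1-\rho_k)\ge q\log(1/\rho_k)$. Thus
$$
\chi(\lambda\rho_kg_k)\le e^{\lambda g_k}\rho_k^q,\qquad p(g_k)/q\le e^{2\delta}h'(g_k)/\lambda .
$$
By (\ref{tel}) and (\ref{young}), the $k$-th term of $U_n(\lambda)$ is at most $e^{4\delta+\phi(\lambda)}(\rho_k^q-\rho_{k-1}^q)$.

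Altogether $U_n(\lambda)\le(\delta+e^{4\delta})e^{\phi(\lambda)}\le e^{5\delta}e^{\phi(\lambda)}$. Together with (\ref{cosh}) this proves (\ref{main}).

\vspace{2mm}
{\it Step 4. The modulus of the martingale.} Put $\pi_n=2e^{-6\delta}w_n$ for $n\in G$, and $\pi_n=0$ otherwise. We have $w_n\le p(g_n)e^{-h(g_n)}(1-s_n^2)$. So by (\ref{small}), for large $x^*$,
$$
\pi_n\le1,\qquad\pi_nb_n^2\le\tfrac12(\sigma_n^2-\sigma_{n-1}^2).
$$
Lay half-open arcs $D_1,D_2,\dots$ of lengths $\pi_1,\pi_2,\dots$ end to end around a circle of length $1$. Let $\Theta$ be uniform on the circle. Define $Y_0=0$ and
$$
Y_n=\max\{Y_{n-1},\ b_n{\bf 1}(\Theta\in D_n),\ a_n\},
$$
where the constant $a_n\in[0,\sigma_n]$ is chosen so that $\E Y_n^2=\sigma_n^2$.

Such a constant exists by continuity. Indeed, $a_n=0$ gives $\E Y_n^2\le\sigma_{n-1}^2+\pi_nb_n^2\le\sigma_n^2$, while $a_n=\sigma_n$ gives $\E Y_n^2\ge\sigma_n^2$. Also $a_1>0$, so $Y_n>0$ for $n\ge1$.

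The variable $Y_n$ is at most $\sigma_n$, or else equals $b_k$ for some $k\le n$ with $\Theta\in D_k$. Hence, by (\ref{main}), for $0\le\lambda<\lambda_0$,
\begin{align}
\E\cosh(\lambda Y_n/\sigma_n)&=1+\tfrac12\lambda^2+\tfrac12\E\chi(\lambda Y_n/\sigma_n)\notag\\
&\le\cosh\lambda+\tfrac12\sum_{k\le n}\pi_k\chi(\lambda b_k/\sigma_n)\le e^{\phi(\lambda)}.\label{coshY}
\end{align}

\vspace{2mm}
{\it Step 5. The signs.} We attach random signs to $Y_n$. This is an elementary case of Gilat's representation of a nonnegative submartingale as the modulus of a martingale [15]. Given $\Theta$, let $\zeta_1,\zeta_2,\dots$ be independent, with values $\pm1$ and means $Y_{n-1}/Y_n$. Put
$$
S_n=Y_n\zeta_1\cdots\zeta_n,\qquad{\cal F}_n=\sigma(\Theta,\zeta_1,\dots,\zeta_n).
$$
Then $S$ is a martingale. The sign $\zeta_1$ is fair and independent of $(\Theta,\zeta_2,\zeta_3,\dots)$, so $S$ and $-S$ have the same law. Since $|S_n|=Y_n$, we have ${\bf Var}\,S_n=\sigma_n^2$, and (\ref{coshY}) gives (\ref{mgf}). Thus $S\in\M_0$.

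On $\{\Theta\in D_n\}$ we have $|S_n|\ge b_n$. The arcs $D_n$, $n\ge m$, cover a set of length $\min\{1,\sum_{n\ge m}\pi_n\}$. With (\ref{bad}) this proves (\ref{lower}).

Finally let $I=\infty$. Then $\sum\pi_n=\infty$, so every point of the circle lies in infinitely many arcs. By (\ref{wlog}) and (\ref{small}), $\sigma_n\to\infty$, and therefore $Y_n\to\infty$. Given $\Theta$, choose $n_1<n_2<\dots$ with $\Theta\in D_{n_i}$ and $Y_{n_{i+1}}\ge2Y_{n_i}$.

The events $\{S_{n_i}S_{n_{i+1}}<0\}$ are conditionally independent, with probabilities $(1-Y_{n_i}/Y_{n_{i+1}})/2\ge1/4$. By the Borel--Cantelli lemma, infinitely many of them occur almost surely. Hence $S_{n_i}\ge b_{n_i}$ for infinitely many $i$. $\Box$

\vspace{2mm}
{\bf Corollary 1.} {\it Assume {\rm(R)} and {\rm(N)}. The following statements hold with suprema over either $\M_0$ or $\M$.

{\rm(a)} As $g_1\to\infty$, uniformly in the sequences $(\sigma_n)$ and $(g_n)$,
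$$
\sup W_+\sim\min\{1,2I\},\qquad\mbox{and}\qquad\sup W\sim I\quad\mbox{provided }I\le1/2 .
$$

{\rm(b)} Fix sequences with $g_n\to\infty$, $I<\infty$ and $e^{-h(g_m)}=o(I_m)$. Then
$$
\sup\Prob(\exists n\ge m:\ S_n\ge b_n)\sim I_m,\qquad m\to\infty .
$$}

{\bf Proof.} For the symmetric martingale of Theorem 3, the one-sided crossing probability is at least half the two-sided one. So (a) follows from (\ref{upper}) and from (\ref{lower}) with $m=1$, because $w_1\le I$ and $\delta$ is arbitrary.

For the upper bound in (b), apply (\ref{upper}) to $(S_n)_{n\ge m}$. The series for this martingale is $e^{-h(g_m)}+I_{m+1}$. For the lower bound, apply (\ref{lower}) to the sequence $\max\{g_n,g_m\}$. This leaves $I_m$ unchanged and replaces $w_1$ by $e^{-h(g_m)}$. $\Box$

\vspace{2mm}
{\bf Corollary 2.} {\it Let $\phi\in\Phi$ and $g_n\to\infty$. If $I<\infty$, then for every martingale in $\M$, almost surely $|S_n|<b_n$ for all large $n$. If $I=\infty$ and {\rm(R)}, {\rm(N)} hold, then for some martingale in $\M_0$, almost surely $S_n\ge b_n$ infinitely often.}

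\vspace{2mm}
{\bf Proof.} By Theorem 2, $\Prob(\exists n\ge m:|S_n|\ge b_n)\le6(e^{-h(g_m)}+I_{m+1})$, which tends to $0$ if $I<\infty$. If $I=\infty$, apply Theorem 3 to $\max\{g_n,x^*\}$. This changes only finitely many $g_n$. $\Box$

\vspace{3mm}
{\bf 3. Examples.}

Condition (N) is assumed in this section. It holds for $\phi(\lambda)=\lambda^2/2$, with $\alpha=1/12$.

\vspace{2mm}
{\bf A.} Let $h(x)=cx^r$ for large $x$, with $r>1$, and let $\sigma_n=n^\gamma$, $\gamma>0$. Take the norming of [1], that is, $g_n=u(\log\log(n+3))^{1/r}$. The estimate [1, (14)] is $\exp(-Cu^r)$ with an unspecified $C$.

Here $w_1=(\log4)^{-cu^r}$. For $cu^r\ge2$ and $u$ large, (\ref{wlog}) gives
$$
I_2\le\gamma rcu^r(\log5)^{2-cu^r}\sum_{n\ge2}\frac{\log\log(n+3)}{(n-1)\log^2(n+3)}=o(w_1).
$$
By Corollary 1(a),
$$
\sup_{\M_0}W\sim(\log4)^{-cu^r},\qquad u\to\infty .
$$

{\bf B.} Let $h$ be regularly varying of index $r\ge1$, let $\sigma_n=n^\gamma$, and for large $n$ let
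\begin{equation}\label{bdry}
h(g_n)=\log\log n+a\log\log\log n .
\end{equation}
Then $p(g_n)\sim r\log\log n$, and
$$
w_n\sim\frac{r\gamma\,(\log\log n)^{1-a}}{n\log n}.
$$
By Corollary 2, every martingale in $\M_0$ eventually stays below $b_n$ if and only if $a>2$. In that case Corollary 1(b) gives
\begin{equation}\label{asym}
\sup_{\M_0}\Prob(\exists n\ge m:\ S_n\ge b_n)\sim\frac{r\gamma}{a-2}\,(\log\log m)^{2-a}.
\end{equation}

In particular, consider the martingales with $\E S_n^2=n$ and $\E e^{\lambda S_n}\le e^{n\lambda^2/2}$. For any nondecreasing $g_n\to\infty$, the term $w_n$ is of order $e^{-g_n^2/2}\min\{1,g_n^2/n\}$. So the test becomes
$$
\sum_n\frac{g_n^2}{n}\,e^{-g_n^2/2}<\infty ,
$$
since the indices with $g_n^2>n$ contribute a finite amount to both series.

The classical Kolmogorov--Erd\H{o}s--Feller test for the Gaussian or the simple random walk (see [16]) has $g_n/n$ in place of $g_n^2/n$. The two tests differ for $3/2<a\le2$. For instance, some martingale in our class reaches
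$$
\sqrt{n(2\log\log n+4\log\log\log n)}
$$
infinitely often, while the Gaussian walk does not. Thus the threshold $a=3/2$, which mixtures of exponential supermartingales attain [6], [9], does not hold under (\ref{mgf}).

\vspace{2mm}
{\bf C.} We show that no partition yields (\ref{asym}). Take $h(x)=x^2/2$, $\sigma_n=\sqrt n$ and the boundary (\ref{bdry}) with $a>2$. For a partition of $\{m,m+1,\dots\}$ into blocks, let $Q=\sum_kQ_k$ be the sum in (\ref{OS}) with $C=1$. We claim that, uniformly over partitions,
\begin{equation}\label{factor}
Q\ge(e-o(1))\,I_m,\qquad m\to\infty .
\end{equation}
Since $I_m\to0$, we may assume $Q<1/2$. Fix $\delta\in(0,1)$ and consider the $k$-th block $[A,B]$. Put $x=g_A$ and $T=\log(\sigma_B/\sigma_A)$. Then
$$
Q_k=e^{-x^2/2}e^y,\qquad y=x^2(1-e^{-2T})/2,
$$
and $Q_k<1/2$ forces $T<\log x$.

If $T\le\delta$, then $e^y\ge ey\ge e(1-\delta)x^2T$. If $\delta<T<\log x$, then $e^y\ge ex^2\log x\ge ex^2T$ for large $m$. The function $x^2e^{-x^2/2}$ decreases for large $x$, so (\ref{wlog}) gives in both cases
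$$
\sum_{A<n\le B}w_n\le x^2e^{-x^2/2}\,T\le\frac{Q_k}{e(1-\delta)}.
$$
Also $w_A\le g_A^2\log(1/s_A)\,Q_k=o(1)\,Q_k$, uniformly in $A\ge m$. Summing over the blocks and letting $\delta\to0$ proves (\ref{factor}).

\vspace{3mm}
{\bf 4. Concluding remarks.}

{\bf 1.} Condition (R) is necessary for Corollary 1(a). Suppose that it fails. Halving intervals and using the continuity of $p$, we find a fixed $\ell>0$ and arbitrarily large $y<z$ with $h(z)-h(y)\le1/2$ and $p(z)=e^\ell p(y)$.

Take $g_n\equiv z$ and $\log\sigma_n=\min\{n/N,1\}\,h(y)/p(y)$. As $N\to\infty$,
$$
I\to e^{-h(z)}\bigl(1+e^\ell h(y)\bigr),
$$
which is small for large $y$. On the other hand, (\ref{chow}) with $x=y$ and the identity (\ref{ident}) give $W\le e^{-h(z)}e^{\ell/2}(1+h(y))$ throughout $\M$. So the upper limits of $\sup W/I$ and $\sup W_+/(2I)$ along these examples are at most $e^{-\ell/2}<1$. We do not claim that (R) is necessary for Corollary 2.

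\vspace{2mm}
{\bf 2.} In [1] the hypothesis is also given in a tail form, which is equivalent to (\ref{mgf}) only up to a change of scale. Corollary 2 remains true for the larger class of martingales with $\Prob(\pm S_n>x\sigma_n)\le e^{-h(x)}$ for all $x\ge0$ and all $n$. It suffices to show that $W\le8eI$ in this class.

Apply Doob's inequality to $(S_k/\sigma_B-x+1/h'(x))_+$, and bound $h$ below by its tangent at $x$. This standard argument gives
$$
\Prob\Bigl(\max_{k\le B}S_k\ge x\sigma_B\Bigr)\le e\cdot e^{-h(x)}.
$$
Take the sets $E_j$ from the proof of Theorem 2, with $L=\log2$ and $q=p(x_j)$. Cut $E_j$ from the left into maximal blocks $[A,B]$ with $(\sigma_B/\sigma_A)^q\le2$. One-point blocks are allowed, and an infinite block is treated as a limit.

Each block has crossing probability at most $e\cdot e^{-h(x_j\sigma_A/\sigma_B)}\le2e\cdot e^{-h(x_j)}$. Between the starting points of two consecutive blocks of $E_j$ we have $\sum(1-s_n^q)\ge1-\prod s_n^q>1/2$. So $E_j$ has at most $1+2\sum(1-s_n^q)$ blocks, the sum being over $n\in E_j$ with $n>\min E_j$. Since $e^{-h(x_j)}\le2e^{-h(g_n)}$ on $E_j$, we get $W\le e(4w_1+8I_2)\le8eI$.

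The same count shows that (\ref{OS}) with $C=1$ and these blocks is at most $8I$. So a well chosen partition has the right order of magnitude, although by Example C it can miss the sharp constant.

\vspace{2mm}
{\bf 3.} The proof of (\ref{upper}) uses only that $(S_n)_+$ is a nonnegative submartingale satisfying (\ref{mom}), and that $p(x)=xh'(x)$ is continuous, nondecreasing and at least $1$ for $x\ge g_1$. Convexity of $h$ is not needed. The bound therefore applies to norms of Banach space valued martingales, and to martingales without exponential moments, whenever these conditions hold. We prove no lower bounds in that setting.

\vspace{3mm}
{\bf References}

\begin{enumerate}
\item Ostrovsky E., Sirota L., 2008. {\it Exponential bounds in the law of iterated logarithm for martingales.} arXiv:0801.2125.
\item Ostrovsky E., Rogover E., 2008. {\it Exact exponential bounds for the random field maximum distribution via the majoring measures (generic chaining).} arXiv:0802.0349.
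\item Cs\'aki E., 1968. {\it An iterated logarithm law for semimartingales and its application to empirical distribution function.} Studia Sci. Math. Hungar., {\bf 3}, 287--292.
\item Jamieson K., Malloy M., Nowak R., Bubeck S., 2014. {\it lil' UCB: an optimal exploration algorithm for multi-armed bandits.} Proceedings of COLT 2014.
\item Manole T., Ramdas A., 2023. {\it Martingale methods for sequential estimation of convex functionals and divergences.} arXiv:2103.09267.
\item Robbins H., Siegmund D., 1970. {\it Boundary crossing probabilities for the Wiener process and sample sums.} Ann. Math. Statist., {\bf 41}, 1410--1429.
\item Balsubramani A., 2014. {\it Sharp finite-time iterated-logarithm martingale concentration.} arXiv:1405.2639.
\item Howard S.R., Ramdas A., McAuliffe J., Sekhon J., 2021. {\it Time-uniform, nonparametric, nonasymptotic confidence sequences.} Ann. Statist., {\bf 49}, 1055--1080.
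\item Balsubramani A., 2026. {\it The multiply iterated law of the iterated logarithm: game-theoretic foundations of sequential detection boundaries.} arXiv:2606.28324.
\item Birnbaum Z.W., Marshall A.W., 1961. {\it Some multivariate Chebyshev inequalities with extensions to continuous parameter processes.} Ann. Math. Statist., {\bf 32}, 687--703.
\item Dubins L.E., Gilat D., 1978. {\it On the distribution of maxima of martingales.} Proc. Amer. Math. Soc., {\bf 68}, 337--338.
\item Henry-Labord\`ere P., Ob{\l}\'oj J., Spoida P., Touzi N., 2016. {\it The maximum maximum of a martingale with given $n$ marginals.} Ann. Appl. Probab., {\bf 26}, 1--44.
\item Koolen W.M., P\'erez-Ortiz M.F., Lardy T., 2025. {\it A generalisation of Ville's inequality to monotonic lower bounds and thresholds.} arXiv:2502.16019.
\item Chow Y.S., 1960. {\it A martingale inequality and the law of large numbers.} Proc. Amer. Math. Soc., {\bf 11}, 107--111.
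\item Gilat D., 1977. {\it Every nonnegative submartingale is the absolute value of a martingale.} Ann. Probab., {\bf 5}, 475--481.
\item Feller W., 1943. {\it The general form of the so-called law of the iterated logarithm.} Trans. Amer. Math. Soc., {\bf 54}, 373--402.
\end{enumerate}

\end{document}
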